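# Task-Based Quantization with Bounded-Degree Analog Processing and Unlimited Delay: The Minimum Distortion Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In task-based quantization, an analog circuit feeds a fixed bank of analog-to-digital converters (ADCs), and a digital processor estimates a task from their outputs. The minimum distortion has been characterized when the circuit has delay elements and polynomial operators of unbounded degree, and for several circuits without delay elements. We show that no computable characterization exists for bounded degree and unlimited delay, even for linear combiners with one-bit ADCs. Fix any bound on the degree, any bound on the number of envelope detectors following each polynomial, and any ADC resolution. Then no algorithm, given a memoryless finite-alphabet source and a number of ADCs, approximates the asymptotic mean squared error of a scalar task within any constant factor. This holds even on sources for which one additional polynomial degree gives zero distortion without delay. The inapproximability persists under sufficiently weak Gaussian measurement noise. The sources are constructed for the proof, and their dimension, alphabet size and number of ADCs grow with the instance.

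## I. Introduction

The power drawn by ADCs limits both how many a receiver can use and how finely each can quantize. When the signal is acquired only to estimate a related quantity, called the task, much of the resulting loss can be avoided by processing the signal before conversion. This is the principle of task-based quantization [2]. The analog components proposed for this purpose include linear combiners, delay elements, polynomial operators and envelope detectors [1], [3]. To compare these components, one needs the minimum distortion that each collection allows.

Temprana Alonso, Shirani, Bernardo and Eldar [1] set out to give computable expressions for this minimum. With delay elements and polynomials of unbounded degree, they obtained the indirect distortion-rate function. Without delay elements, they obtained single-sample optimization problems. For linear combiners with delay elements, their fourth scenario, they evaluated a Gaussian example with blocklength two. The general limit for bounded degree and long blocks was left open. This case matters because the power consumed by a polynomial operator grows with its degree. Related work includes the numerical design of quantizers built from linear comparisons [4], and the optimal performance of such quantizers for white Gaussian data when the decoder is linear [5].

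In this work, we prove that the missing characterization does not exist. For each fixed degree $\delta\ge1$, we convert a Turing machine and a rational $\theta\in(0,1)$ into a finite-alphabet memoryless source and a number of ADCs. If the machine halts, then degree-$\delta$ processing with enough delay achieves mean squared error at most $\theta$. Otherwise, the error is at least one for every blocklength, analog design and digital decoder. In both cases, degree $\delta+1$ gives zero error without delay. For $\delta=1$, it is therefore undecidable whether delay elements allow linear combiners to nearly match quadratic operators.

Uncomputability results are known for channels with memory [6] and for network coding [7]. More recent ones concern memoryless quantum channels [8] and memoryless networks; see [9] and its references. The problem here is classical, with one memoryless source, one encoder and one decoder. Its unconstrained version has a single-letter solution, so the difficulty comes entirely from the restriction on the analog circuit.

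Our starting point is the undecidability of finite permutation tests, due to Bowen, Chapman, Lubotzky and Vidick [10], [11], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [12]. It is also the starting point of [8]. We use the familiar representation of decision lists [13] by linear threshold functions. Our converse sorts weights in the spirit of the critical-index method [14] and applies polynomial anti-concentration [15], [16]. The new steps are a source on which any bounded-degree front-end is limited by a system of priority rules, and an encoding of permutation tests in such systems.

*Notation:* We write $[n]=\{1,\dots,n\}$. The first $j$ samples of an $m$-dimensional sequence are denoted by $X^{m\times j}$. A *random sign* is uniform on $\{-1,1\}$, and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. Entropies are in nats, and $h_b$ is the binary entropy.

## II. Problem Formulation

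We use the model of [1], with a scalar task and squared error.

**Task and Measurement:** The pairs $(S(j),X^m(j))$, $j\in[\ell]$, are independent with common law $P_{S,X^m}$ on $\mathbb R\times\mathbb R^m$. We refer to a time index as a *sample*.

**Analog Processing Functions:** At time $j$, the circuit produces $n_q$ real signals. Each is a polynomial of total degree at most $\delta$ in $X^{m\times j}$, followed by at most $n_e$ envelope detectors $x\mapsto|x-b|$. The dependence on earlier samples models the delay elements.

**ADC Module:** Each signal enters an ADC with $\kappa-1$ thresholds and $\kappa$ output levels. All coefficients, offsets and thresholds are arbitrary real numbers. They may vary with the ADC and the time, but are fixed before the source is observed.

**Digital Processing Function:** An arbitrary function of all $n_q\ell$ ADC outputs produces $\widehat S(1),\dots,\widehat S(\ell)$.

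**System Objective:** Fix a *hardware class* $(\delta,n_e,\kappa)$, with $\delta\ge1$, $n_e\ge0$ and $\kappa\ge2$. Define

$$
d^*_\ell\triangleq\inf\frac1\ell\sum_{j=1}^{\ell}\mathbb E\big(S(j)-\widehat S(j)\big)^2,
\qquad d^*_\infty\triangleq\lim_{\ell\to\infty}d^*_\ell ,
$$

where the infimum is over all designs in the class. Concatenating designs shows that $\ell d^*_\ell$ is subadditive. Hence the limit exists and equals $\inf_\ell d^*_\ell$. The class $(1,0,2)$ consists of linear combiners, delay elements and one-bit ADCs.

A *finite setup* is a pair $(P_{S,X^m},n_q)$ in which the law has finitely many atoms, with rational locations and probabilities. It is presented to an algorithm as a table.

## III. An Illustrative Example

This section describes the mechanism informally. Suppose each sample contains several amplitudes, called *ports*. A port may be *silent* (zero), *faint* (equal to $\pm\eta$ for a small $\eta$), or *loud* (large and random). The task is the sign of a faint port.

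*1) Scenario 1. Linear Combiners:* For large $\Lambda$, the sign of $a_1+a_2/\Lambda+a_3/\Lambda^2$ is the sign of the first non-silent port. Thus one ADC implements a priority rule. Conversely, a loud port masks the faint ports that have smaller weights.

*2) Scenario 2. Delay Elements:* Suppose each sample has two ports, exactly one of which is silent, and each has first priority at its own ADC. A port of sample $u$ can always be read if it is placed behind both such ports of one sample $v$. If the two come from different samples, both may be loud. When there is room for exactly one such placement per sample, a reliable design must choose a permutation $u\mapsto v$ of the time indices.

*3) Scenario 3. Several Permutations:* A port with third priority is read only when ports of two linked samples are silent together. By correlating the silences within each sample, we can arrange that a collection of ADCs always leaves an opening precisely when a prescribed path of links closes. The distortion then depends on relations among the permutations.

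*4) Scenario 4. Polynomial Operators:* Suppose each amplitude $a$ is observed only through $(Y,Y^\delta+a)$, where $Y$ is random. Cancelling $Y^\delta$ uses the entire available degree. Only linear combinations of the amplitudes remain, which returns us to the previous scenarios.

## IV. Fundamental Performance Limits with Delay Elements

### A. Bounded-Degree Operators

**Theorem 1.** *Fix a hardware class $(\delta,n_e,\kappa)$. There is an algorithm which, given a Turing machine $\mathsf M$ and a rational $\theta\in(0,1)$, outputs a finite setup with the following properties.*

1. *If $\mathsf M$ halts, then $d^*_\infty\le\theta$.*
2. *If $\mathsf M$ does not halt, then $d^*_\ell\ge1$ for every $\ell$.*
3. *In both cases, polynomials of degree at most $\delta+1$ achieve zero distortion with the same ADCs and no delay elements.*

The theorem follows by combining Theorems 2 and 3 below. The dimension $m$, the number $n_q$, the alphabet size and the variance of $S$ depend on the instance.

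**Corollary 1.** *For every fixed hardware class, the following hold.*

- *(a) For no constant $L\ge1$ does an algorithm compute, for every finite setup, a rational $x$ with $d^*_\infty/L\le x\le Ld^*_\infty$. Nor does one compute $x$ with $|x-d^*_\infty|\le1/4$.*
- *(b) The value $d^*_\ell$ is exactly computable from the finite setup and $\ell$. However, no algorithm finds, for every finite setup, an $\ell$ with $d^*_\ell\le d^*_\infty+1/2$.*
- *(c) If ZFC is consistent, then for every rational $\theta\in(0,1)$ there is a finite setup with $d^*_\infty\ge1$ for which ZFC does not prove $d^*_\infty>\theta$.*

In particular, no single-letter or finite-letter expression that can be algorithmically evaluated to a prescribed accuracy equals $d^*_\infty$ on all finite setups. The gap also survives when the measurement has a smooth density.

**Corollary 2.** *The algorithm of Theorem 1 can also output a rational $\sigma_0>0$ with the following property. Statements 1 and 2 remain true when independent white Gaussian noise of variance at most $\sigma_0^2$ per coordinate is added to the measurements.*

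Both corollaries are proved in Appendix D.

### B. Priority Wirings

We first isolate the combinatorial problem suggested by Section III.

**Definition 1 (Port System).** A *port system* consists of:

- a finite set $\mathcal P$ of ports, partitioned into nonempty *levels* $\mathcal P_1,\dots,\mathcal P_J$;
- a nonempty family $\mathcal I$ of subsets of $\mathcal P$, called *idle patterns*;
- a finite set $\mathcal T$ of *tests* $(j,F,\Sigma)$, where $\emptyset\ne F\subseteq\mathcal P_j$ and $\Sigma\subseteq\mathcal P_{<j}\triangleq\bigcup_{i<j}\mathcal P_i$;
- a positive integer $q$.

**Definition 2 (Wiring).** A *chain* on $\ell$ samples is a subset of $[\ell]\times\mathcal P$ with at most one port of each level. A *wiring* is a list of at most $q\ell$ chains.

Given sets $(\Sigma_v)_{v\in[\ell]}$, call $(v,\pi)$ *silent* if $\pi\in\Sigma_v$. Sample $u$ *passes* the test $(j,F,\Sigma)$ if the following holds for $\Sigma_u=\Sigma$ and every choice of $\Sigma_v\in\mathcal I$, $v\ne u$: some chain containing a port of $\{u\}\times F$ is *open*, meaning that all its ports of level less than $j$ are silent.

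The *defect* of a wiring is the fraction of samples that fail some test.

**Theorem 2.** *There is an algorithm which maps a Turing machine $\mathsf M$ to a port system and a rational $\gamma>0$ such that:*

1. *if $\mathsf M$ halts, some wiring has defect zero;*
2. *otherwise, every wiring, on any number of samples, has defect at least $\gamma$.*

The proof uses a tight count of chains to force the first two levels to describe permutations. Each further level checks one constraint on those permutations. The complete proof is in Appendix A.

### C. From Wirings to Analog Front-Ends

**Theorem 3.** *Fix a hardware class $(\delta,n_e,\kappa)$. From a port system and rationals $\gamma,\theta>0$, one can compute a finite setup such that:*

1. *if some wiring has defect zero, then $d^*_\infty\le\theta$;*
2. *if every wiring has defect at least $\gamma$, then $d^*_\ell\ge1$ for every $\ell$;*
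3. *polynomials of degree at most $\delta+1$ achieve zero distortion without delay elements.*

Achievability implements each chain as a priority rule. For the converse, we extract an ordering of the ports from each polynomial, and a chain from each ordering. If a sample fails a test in the resulting wiring, its faint ports are masked at all ADCs simultaneously with positive probability. We bound this probability from below for most such samples, uniformly in $\ell$. An entropy bound then shows that joint decoding cannot recover the masked signs. The complete proof is in Appendices B and C.

## V. Conclusions

For finite setups, the minimum distortion can be computed at every fixed blocklength. It can also be computed when both degree and delay are unbounded, since it is then the indirect distortion-rate function [1]. We have shown that with bounded degree and unlimited delay it cannot be approximated within any constant factor. Computable characterizations in this regime must therefore restrict the class of setups.

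Our results concern algorithms that take the setup as input. They do not assert that the limit for any one setup is a non-computable real number. They leave open the cases of jointly Gaussian tasks and measurements, of a bounded number of ADCs, and of circuits with digital feedback.

## Appendix A: Proof of Theorem 2

### 1) Permutation constraints

**Fact 1** ([10, Theorems 7.3 and 7.4], [11, Theorem 2.31]). *From a Turing machine $\mathsf M$ one can compute a finitely generated free group, a finite set $\mathcal K$ of its elements, a family $\mathcal D$ of subsets of $\mathcal K$, and a rational $\gamma_0>0$, with the following property. In an action of the group on a nonempty finite set, call a point $v$ accepted if $\{w\in\mathcal K:wv=v\}\in\mathcal D$. If $\mathsf M$ halts, some such action has all points accepted. Otherwise, every such action has a fraction at least $\gamma_0$ of its points rejected.*

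The cited results use a probability distribution on finitely many conditions of this form. We have taken the conjunction of the conditions in its support. This preserves perfect acceptance and can only increase rejection.

We need a normal form. Let $(\sigma_a)_{a\in\mathcal G}$ be permutations of $[\ell]$, where $\mathcal G$ is finite. We use two kinds of *constraints*.

- A *triangle* is a triple $(a,b,c)$ of distinct elements of $\mathcal G$. It holds at $v$ if $\sigma_c\sigma_b\sigma_av=v$.
- A *clause* is a pair $(\mathcal A^+,\mathcal A^-)$ of disjoint subsets of $\mathcal G$. It holds at $v$ if $\sigma_av=v$ for some $a\in\mathcal A^+$, or $\sigma_av\ne v$ for some $a\in\mathcal A^-$.

**Lemma 1.** *From $\mathsf M$ one can compute $\mathcal G$, finitely many constraints, and a rational $\gamma_1>0$, as follows. If $\mathsf M$ halts, some permutations satisfy all constraints at all points. Otherwise, any permutations violate some constraint at a fraction at least $\gamma_1$ of the points.*

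*Proof.* Let $n\ge1$ bound the word lengths in $\mathcal K$. Let $\mathcal G$ consist of the pairs $(w,i)$, where $w$ has length at most $n$ and $i\in[3]$. Denote the empty word by $\mathbf 1$. Include these constraints:

- all triangles whose words satisfy $w_3w_2w_1=\mathbf 1$;
- the clauses $(\{(\mathbf 1,i)\},\emptyset)$ for $i\in[3]$;
- the clause $((\mathcal K\setminus\mathcal K')\times\{1\},\mathcal K'\times\{1\})$ for each $\mathcal K'\subseteq\mathcal K$ outside $\mathcal D$.

An action with all points accepted satisfies these constraints, with $\sigma_{w,i}$ equal to the action of $w$.

Conversely, suppose a fraction $\beta$ of the points violate a constraint. Write $\sigma\approx_t\sigma'$ if the permutations differ on a fraction at most $t\beta$ of the points. This distance is invariant under left and right composition.

The clauses give $\sigma_{\mathbf 1,i}\approx_1\mathrm{id}$. For $w\ne\mathbf 1$, the triangle $((w,i),(w^{-1},i'),(\mathbf 1,1))$ then gives $\sigma_{w^{-1},i'}\approx_2\sigma_{w,i}^{-1}$. Let $sw$ be a reduced word of length at most $n$, with $s$ a generator or its inverse. The triangle $((w,1),(s,2),((sw)^{-1},3))$ gives

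$$
\sigma_{sw,1}\approx_3\sigma_{s,2}\sigma_{w,1}.
$$

Let each generator $s$ act by $\sigma_{s,2}$. The action of $s^{-1}$ is then within $2\beta$ of $\sigma_{s^{-1},2}$. By induction, the action of $w$ is within $(5|w|+1)\beta$ of $\sigma_{w,1}$. The last family of clauses shows that the rejected fraction is at most $(1+|\mathcal K|(5n+1))\beta$. Take $\gamma_1=\gamma_0/(1+|\mathcal K|(5n+1))$. ∎

### 2) The port system

The set $\mathcal C$ of *lines* consists of $\mathcal G$, two new symbols $t_f,t'_f$ for each triangle $f$, and two new symbols $e_a,e'_a$ for each $a\in\mathcal G$. For each triangle $f=(a,b,c)$, introduce the *rules*

$$
\{a,t_f\}\to\{b,t'_f\},\qquad \{b,t'_f\}\to\{c\}.
$$

For each $a\in\mathcal G$, introduce the rule $\{a,e_a\}\to\{e'_a\}$.

Put $K=|\mathcal C|+3$ and choose distinct integers $k_c\in[K,2K)$ for $c\in\mathcal C$. Set $q=\sum_ck_c$. The ports are as follows.

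- Level 1 consists of *heads* $h_{c,i}$, for $c\in\mathcal C$ and $i\in[k_c]$.
- Level 2 consists of *plugs* $p_{c,i}$, with the same indices.
- Each constraint $f$ has a *verifier* $g_f$, alone in its own level $j_f\ge3$.

For $\xi\in\prod_c[k_c]$, a rule *fires* if $\xi_c=1$ for both lines $c$ on its left side. The idle patterns are

$$
\Sigma(\xi)=\{h_{c,i}:i\ne\xi_c\}\cup\{p_{c,1}:c\text{ is on the right side of a firing rule}\}\cup\{\text{all verifiers}\}.
$$

There are four kinds of tests.

- **T1.** $(1,\{h\},\emptyset)$, for each head $h$.
- **T2.** $(2,\{p_{c,i},p_{c,i'}\},\Sigma(\xi)\cap\mathcal P_1)$, for all $c$, $i\ne i'$ and $\xi$.
- **T3.** $(j_f,\{g_f\},(\Sigma(\xi)\cap\mathcal P_{<j_f})\cup\{p_{a,1},p_{t_f,1},h_{c,1}\})$, for each triangle $f=(a,b,c)$ and each $\xi$.
- **T4.** $(j_f,\{g_f\},\Sigma)$, for each clause $f=(\mathcal A^+,\mathcal A^-)$. Here $\Sigma$ consists of the verifiers of lower level, the ports $p_{a,1},h_{a,1}$ for $a\in\mathcal A^+$, and the ports $p_{a,1},p_{e_a,1},h_{e'_a,1}$ for $a\in\mathcal A^-$.

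A plug $p_{c,i}$ with $i\ne1$ is never silent.

### 3) The halting case

Take permutations satisfying all constraints. Extend them to $\mathcal C$ by setting $\sigma_{t_f}=\sigma_a$ and $\sigma_{t'_f}=\sigma_b$ for $f=(a,b,c)$, and $\sigma_{e_a}=\sigma_a$, $\sigma_{e'_a}=\sigma_a^{-1}$. Begin with the $q\ell$ chains

$$
\{(\sigma_cu,h_{c,i}),(u,p_{c,i})\}.
$$

Call the chain with $i=1$ the *link* $(u,c)$. Tests T1 are passed. Tests T2 are passed because at least one of $h_{c,i},h_{c,i'}$ is silent in each idle pattern.

For a triangle $f=(a,b,c)$ and a sample $v$, put $v_1=\sigma_av$ and $v_2=\sigma_bv_1$. Add $(v,g_f)$ to the links

$$
(v,a),\quad(v,t_f),\quad(v_1,b),\quad(v_1,t'_f),\quad(v_2,c).\tag{1}
$$

For a clause $f$, add $(v,g_f)$ to the links $(v,a)$ for $a\in\mathcal A^+\cup\mathcal A^-$, and to $(v,e_a)$ and $(\sigma_av,e'_a)$ for $a\in\mathcal A^-$. A constraint uses each line at most once, and the $\sigma_a$ are permutations. Hence no link receives two verifiers of the same level. In T3 and T4 all verifiers of lower level are silent, so only the head and the plug can close a link.

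Suppose all links in (1) are closed in a test T3 at $v$. The first two have silent plugs, so their heads are not silent. Thus the first rule of $f$ fires at $v_1$. The next two links therefore have silent plugs, and the second rule fires at $v_2$. The last link now has a silent plug. Its head is $(v,h_{c,1})$, which is silent, a contradiction. This argument also applies when the samples coincide, since T3 only adds silent ports to an idle pattern.

Consider T4 at $v$. If $\sigma_av=v$ for some $a\in\mathcal A^+$, the link $(v,a)$ is open. Otherwise $\sigma_av\ne v$ for some $a\in\mathcal A^-$. If $(v,a)$ and $(v,e_a)$ are both closed, then the rule $\{a,e_a\}\to\{e'_a\}$ fires at $\sigma_av$. The link $(\sigma_av,e'_a)$ is then open. The wiring has defect zero.

### 4) The non-halting case

Take a wiring of defect $\beta$, and put $M=1+qJ$. We construct permutations that satisfy all constraints outside a fraction $M^4\beta$ of the points. Lemma 1 then proves the theorem with $\gamma=\gamma_1/M^4$.

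*Heads.* By T1, each head of a sample that passes all tests lies in a chain. Select one chain for each such head, and call the selected chains *proper*. Distinct proper chains have distinct heads. At most $q\beta\ell$ chains are not proper. Call a sample *clean* if it passes all tests and its ports occur only in proper chains. A chain has at most $J$ ports, so at most $M\beta\ell$ samples are not clean.

*Plugs.* Fix a clean sample $u$ and a line $c$. Let $n_i$ count the chains containing $(u,p_{c,i})$. Any one head can be made non-silent by choosing $\xi$ at its sample. This includes heads of $u$, since T2 ranges over all $\xi$. Thus T2 implies $n_i+n_{i'}\ge2$ for all $i\ne i'$.

If some $n_i$ is zero, then $\sum_in_i\ge2(k_c-1)>k_c$. Consequently $\sum_in_i\ge k_c$, with equality only if every $n_i=1$. Call a clean sample *tight* if equality holds for every line. Each chain contains at most one plug, and there are at most $q\ell$ chains. Hence at most $qM\beta\ell$ clean samples are not tight. In total, at most $M^2\beta\ell$ samples are not tight.

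*Permutations.* For tight $u$, call these $k_c$ chains the *bundle* $(u,c)$. Call $\{(v,h_{c',i}):i\in[k_{c'}]\}$ the *outlet* $(v,c')$. Two heads can be made non-silent simultaneously unless they are distinct members of one outlet. By T2, all heads of a bundle $(u,c)$ therefore lie in one outlet $(v,c')$, and $k_{c'}\ge k_c$. No outlet serves two bundles, since this would require at least $2K$ distinct heads.

The bundles use all but at most $qM^2\beta\ell$ heads. A bundle with $c'\ne c$ leaves a head of its outlet unused. There are thus at most $qM^2\beta\ell$ such bundles. Call a tight sample *regular* if $c'=c$ for all its bundles. At most $M^3\beta\ell$ samples are not regular.

For regular $u$, define $\sigma_cu=v$ when the bundle $(u,c)$ uses the outlet $(v,c)$. This map is injective. Extend it arbitrarily to a permutation of $[\ell]$.

Call the chains in bundles of regular samples *regular*. At most $qM^3\beta\ell$ chains are not regular. Call a sample *good* if it passes all tests and its ports occur only in regular chains. At most $(1+qJM^3)\beta\ell\le M^4\beta\ell$ samples are not good.

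It remains to show that every constraint holds at a good sample $v$. In T3 or T4, a regular chain can be open only if its plug has the form $(u,p_{d,1})$, with $u$ regular. Call this chain the link $(u,d)$, and write its head as $(\sigma_du,h_{d,\iota(u,d)})$.

*Triangles.* Suppose $f=(a,b,c)$ is violated at $v$. Let $\mathcal E$ be the set of five pairs in (1). For each $(u,d)\in\mathcal E$ with $u$ regular, set $\xi_d=\iota(u,d)$ at sample $\sigma_du$. Set all other coordinates, at all samples, equal to 2. Use the corresponding test T3 at $v$ and the corresponding idle patterns elsewhere.

Only the two rules of $f$ can fire, because every other rule has on its left side a line that does not occur in $\mathcal E$. The five lines are distinct, so the first rule can fire only at $v_1$ and the second only at $v_2$. Hence every silent plug $(u,p_{d,1})$ has $(u,d)\in\mathcal E$.

Our choice of $\xi$ excludes the head of each such link from its idle pattern. The only head that T3 adds to the silent set is $(v,h_{c,1})$. This is not the head of any of these links, since $\sigma_cv_2\ne v$. No regular chain is open, so $v$ fails T3, a contradiction.

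*Clauses.* Suppose every $a\in\mathcal A^+$ moves $v$ and every $a\in\mathcal A^-$ fixes $v$. In T4, the silent plugs of $v$ belong to the lines

$$
\mathcal L=\mathcal A^+\cup\mathcal A^-\cup\{e_a:a\in\mathcal A^-\}.
$$

For each link $(v,d)$ with $d\in\mathcal L$ and $\sigma_dv\ne v$, set $\xi_d=\iota(v,d)$ at $\sigma_dv$. Set all other coordinates at samples other than $v$ equal to 2.

A rule firing at $x\ne v$ would have left side $\{a,e_a\}$ with $a\in\mathcal A^-$. This would require $x=\sigma_av=v$. So no rule fires, and only the links $(v,d)$, $d\in\mathcal L$, have silent plugs. If $\sigma_dv\ne v$, the head of this link is non-silent by construction. If $\sigma_dv=v$, then $d\notin\mathcal A^+$, and T4 makes no head of line $d$ silent. Again no regular chain is open, so $v$ fails T4, a contradiction. ∎

## Appendix B: Proof of Theorem 3

### 1) Adding flags

We first add ports that will tell the decoder the state of each sample. Choose $r\ge1$ with

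$$
2^r\ge(J+1)|\mathcal I|+|\mathcal T|+3r .
$$

Add $3r$ level-1 ports, called *flags*, which are never silent. Give each flag $\pi$ the test $(1,\{\pi\},\emptyset)$, and replace $q$ by $n_q=q+3r$. A wiring of defect zero extends to the new system by giving each flag of each sample a singleton chain.

Conversely, consider a wiring of the new system with defect $\beta$. At least $3r(1-\beta)\ell$ chains contain a flag, and these chains cannot help pass an original test. Delete them, and then delete at most $3r\beta\ell$ further chains so that at most $q\ell$ remain. The result is a wiring of the original system with defect at most $(1+3rJ)\beta$.

From now on, $\mathcal P$ and $\mathcal T$ refer to the new system, and $\gamma$ is replaced by $\gamma/(1+3rJ)$.

### 2) The source

Set $\epsilon_J=1/4$. For $j=J,J-1,\dots,1$, define $K_j$ and choose a square integer $W_j$ and a positive rational $\epsilon_{j-1}$ so that

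$$
K_j=\frac{J|\mathcal I|}{\epsilon_j}+\frac1{\epsilon_j^2},\qquad
W_j\ge\frac{4J}{\gamma}\exp\Big(\frac{2Jn_qK_j}{\gamma}\Big),\qquad
\epsilon_{j-1}\le\min\Big\{\frac{\epsilon_j}2,\ \frac{\theta}{4n_qJ^2|\mathcal T|W_j}\Big\}.\tag{2}
$$

At the last step, take $\epsilon_0=|\mathcal T|\rho^2$ with $\rho>0$ rational. Put $\epsilon_{J+1}=1-\sum_{j=0}^J\epsilon_j$, $A_j=\sqrt{W_j}/\rho$ and $A=\max_jA_j$.

Each sample draws a *mode* $\mu\in\{0,\dots,J+1\}$ with probability $\epsilon_\mu$, and then a *state*.

- If $\mu=0$, the state is a uniformly chosen test $(j,F,\Sigma)$. Ports in $F$ are faint, ports in $\Sigma$ are silent, and the others are loud.
- If $\mu\ge1$, the state is $(\mu,\Sigma)$, with $\Sigma$ uniform on $\mathcal I$. Ports in $\Sigma\cap\mathcal P_{<\mu}$ are silent, and the others are loud.

In mode $j\ge1$, all ports of level at least $j$ are loud. In particular, all ports are loud in mode 1.

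There are at most $2^r$ states. Encode them injectively by $r$ signs and repeat each sign three times. This assigns a state-dependent sign $c_\pi$ to each flag. Put $c_\pi=1$ for the other ports.

An integer $Q$ and a rational $\eta\in(0,1]$ will be chosen below. Independently of the state, draw a random sign $\zeta$, called the *secret*. Also draw independent variables $Y_0$ and $Y_\pi,U_\pi$ for $\pi\in\mathcal P$, each a sum of $Q$ independent random signs. Define

$$
a_\pi=\begin{cases}0,&\pi\text{ silent},\\ \eta\zeta,&\pi\text{ faint},\\ c_\pi(Q+1+U_\pi),&\pi\text{ loud},\end{cases}
\qquad
a_0=\eta\zeta\,\mathbf 1\{\mu=0\}.
$$

The measurement consists of the pairs

$$
(Y_\pi,Z_\pi)=(Y_\pi,\,Y_\pi^\delta+a_\pi),\quad\pi\in\mathcal P,
\qquad (Y_0,Z_0)=(Y_0,\,Y_0^{\delta+1}+a_0).
$$

The task is $S=A_j\zeta$ if the state is a test of level $j$, and $S=0$ otherwise. Each test has probability $\rho^2$, so each test of level $j$ contributes $W_j$ to $\mathbb ES^2$.

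Given a linear order on $[\ell]\times\mathcal P$, call a sample *exposed* if one of its faint ports precedes every loud port of the block. This property depends only on the order and the states.

**Lemma 2 (Masking).** *From $\delta$, $|\mathcal P|$, $\epsilon_1$ and a rational $\beta>0$, one can compute $Q$ and $\eta$ with the following property. For every $\ell$ and every polynomial $\Phi$ of degree at most $\delta$ in $X^{m\times\ell}$, there is an order on $[\ell]\times\mathcal P$ such that, for every $\tau\in\mathbb R$, the value $\operatorname{sgn}(\Phi-\tau)$ can be predicted with error probability at most $\beta$ from the states, the variables $Y$ and $U$, and the secrets of the exposed samples.*

The lemma is proved in Appendix C. Put $\nu=2^{n_e}(\kappa-1)$. Choose $\beta$ so that $\nu\beta\le1/2$ and

$$
2A^2n_q\big(h_b(\nu\beta)+\nu\beta\ln\kappa\big)\le1.\tag{3}
$$

Take $Q$ and $\eta$ from Lemma 2. This completes the construction of the finite setup.

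### 3) Proof of achievability

At most one flag of a sample is faint, and the others are loud. A majority vote on the signs of the flag amplitudes $Z_\pi-Y_\pi^\delta$ therefore recovers the state exactly. One more ADC, applied to $Z_0-Y_0^{\delta+1}$, recovers $\zeta$ whenever $S\ne0$. Since $n_q\ge3r+1$, statement 3 follows.

For statement 1, take a wiring of defect zero on $\ell$ samples, with singleton chains for the flags. Put $\Lambda=4(2Q+1)/\eta$. For each chain $\Gamma$, compare with zero the degree-$\delta$ polynomial

$$
\sum_{i\in\Gamma}\Lambda^{-\operatorname{level}(i)}(Z_i-Y_i^\delta).\tag{4}
$$

Nonzero amplitudes have magnitude in $[\eta,2Q+1]$. If the chain has a non-silent port, then (4) has the sign of the non-silent port of lowest level, and its magnitude is at least $\eta\Lambda^{-J}/2$.

The decoder first recovers all states. Suppose $u$ is in a test of level $j$. If a faint port of $u$ is the lowest non-silent port of some chain, the decoder reads its sign and recovers $S(u)$ exactly. In every other case it outputs zero.

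Call two distinct samples *neighbors* if they have ports in a common chain. Suppose every neighbor of $u$ has mode at least $j$. Their silent sets then agree with idle patterns on $\mathcal P_{<j}$. Since $u$ passes its test, decoding succeeds.

A given neighbor has mode less than $j$ with probability at most $2\epsilon_{j-1}$. The average number of neighbors is at most $n_qJ^2$. By (2), the distortion is at most

$$
n_qJ^2|\mathcal T|\max_j\,(2\epsilon_{j-1}W_j)\le\theta/2 .
$$

To make the scheme causal, process each block during the next block, as in [1]. Estimate the final block by zero. Over $\alpha$ blocks this gives $d^*_{\alpha\ell}\le\theta/2+\mathbb ES^2/\alpha$, so $d^*_\infty\le\theta/2$.

### 4) Proof of converse

Fix any design of blocklength $\ell$, and index its ADC outputs $B_k$ by $k\in[n_q\ell]$. A cascade of at most $n_e$ envelope detectors is continuous and takes each value at most $2^{n_e}$ times. Thus $B_k$ is determined by at most $\nu$ signs $\operatorname{sgn}(\Phi_k-\tau)$, where $\Phi_k$ has degree at most $\delta$.

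Lemma 2 assigns an order to each $k$. Call a sample *hidden* if it has mode 0 and is exposed in none of these orders. We first prove

$$
\sum_{u=1}^{\ell}\mathbb E\big[S(u)^2\,\mathbf 1\{u\text{ hidden}\}\big]\ge2\ell.\tag{5}
$$

*Step 1: A wiring.* Let $\Gamma_k$ consist of the ports whose level exceeds the level of every earlier port in order $k$. These chains form a wiring, so its defect is at least $\gamma$. There is therefore a level $j$ at which at least $\gamma\ell/J$ samples fail a test. Fix this level.

In order $k$, list the samples by the first appearance of one of their ports of level at least $j$. Let $R_k(u)\in\{0,\dots,\ell-1\}$ be the number of samples before $u$ in this list. Put $o(u)=|\{k:R_k(u)=0\}|$ and

$$
\chi(u)=\Big(\frac{\epsilon_j}{|\mathcal I|}\Big)^{Jo(u)}\prod_{k:R_k(u)\ge1}\Big(1-(1-\epsilon_j)^{R_k(u)}\Big).
$$

*Step 2: Masking at every ADC.* Suppose $u$ fails $(j,F,\Sigma)$, as witnessed by idle patterns $(\Sigma_v)_{v\ne u}$. Condition on this test being the state of $u$. Let $\mathcal V$ be the set of other samples with a port in some chain $\Gamma_k$ for which $R_k(u)=0$. Then $|\mathcal V|\le Jo(u)$. Consider the event that:

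- every $v\in\mathcal V$ has state $(j,\Sigma_v)$; and
- for every $k$ with $R_k(u)\ge1$, at least one of the $R_k(u)$ earlier samples has mode $j$.

The requirements on the modes are increasing events in the independent indicators $\mathbf 1\{\mu_v=j\}$. By Harris's inequality [17], their intersection has probability at least the product of their probabilities. Given the modes, the required idle patterns have probability $|\mathcal I|^{-|\mathcal V|}$. Hence the event has probability at least $\chi(u)$.

On this event $u$ is hidden. To see this, fix $k$. If $R_k(u)\ge1$, a sample in mode $j$ supplies a loud port before all faint ports of $u$. If $R_k(u)=0$, the first port of level at least $j$ belongs to $u$. If that port is not in $F$, it is loud and precedes the faint ports of $u$. If it is in $F$, it belongs to $\Gamma_k$. Failure of the test then gives an earlier port of $\Gamma_k$, of level less than $j$, that is not silent under the witness. On our event, that port is loud.

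*Step 3: Averaging.* Each $R_k$ is a bijection onto $\{0,\dots,\ell-1\}$. Also, $-\ln(1-x)\le x/\epsilon_j$ for $0\le x\le1-\epsilon_j$. Therefore

$$
\sum_u-\ln\chi(u)\le n_q\ell\Big(J\ln\frac{|\mathcal I|}{\epsilon_j}+\sum_{R\ge1}\frac{(1-\epsilon_j)^R}{\epsilon_j}\Big)\le n_q\ell K_j .
$$

By Markov's inequality, at most $\gamma\ell/(2J)$ samples have $\chi(u)<\exp(-2Jn_qK_j/\gamma)$. So at least $\gamma\ell/(2J)$ failing samples each contribute at least $W_j\exp(-2Jn_qK_j/\gamma)$ to the left side of (5). The choice (2) proves (5).

*Step 4: Arbitrary decoding.* Let $\Omega$ consist of all states, all variables $Y$ and $U$, and the secrets of samples exposed in at least one order. By Lemma 2, each $B_k$ can be predicted from $\Omega$ with error probability at most $\nu\beta$. Fano's inequality gives, for $B=(B_k)_k$,

$$
H(B\mid\Omega)\le n_q\ell\big(h_b(\nu\beta)+\nu\beta\ln\kappa\big).
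$$

Given $\Omega=\omega$, the set of hidden samples is fixed, and their secrets are independent random signs. Pinsker's inequality and this independence give

$$
\sum_{u\text{ hidden}}\mathbb E\big[\mathbb E(\zeta_u\mid B,\Omega)^2\,\big|\,\Omega=\omega\big]
\le2\sum_{u\text{ hidden}}I(\zeta_u;B\mid\Omega=\omega)
\le2H(B\mid\Omega=\omega).
$$

Even a decoder that is given $\Omega$ therefore has total squared error at least

$$
\sum_u\mathbb E\big[S(u)^2\mathbf 1\{u\text{ hidden}\}\big]-2A^2H(B\mid\Omega)\ge2\ell-\ell,
$$

by (5) and (3). Thus $d^*_\ell\ge1$. ∎

## Appendix C: Proof of Lemma 2

For a function $G$ of independent random signs and a set $\mathcal B$ of those signs, let $\operatorname{Inf}_{\mathcal B}G=\mathbb E\operatorname{Var}_{\mathcal B}G$. Here the variance is over $\mathcal B$, with the other signs fixed. This influence is the sum of the squared coefficients of the multilinear monomials that meet $\mathcal B$. If $G$ has degree at most $D$, it follows that disjoint sets $\mathcal B$ satisfy

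$$
\sum_{\mathcal B}\operatorname{Inf}_{\mathcal B}G\le D\operatorname{Var}G.\tag{6}
$$

We use the following standard combination of the invariance principle [15, Theorem 2.1] and the Carbery–Wright inequality [16].

**Fact 2.** *There is an absolute constant $C_0$ with the following property. Let $G$ be a multilinear polynomial of degree at most $D$ in any number of independent random signs. Suppose it has variance $s^2>0$ and each sign has influence at most $\lambda s^2$. Then, for $\lambda,t\in(0,1]$ and $\tau\in\mathbb R$,*

$$
\Pr(|G-\tau|\le ts)\le C_0D\big(t^{1/D}+\lambda^{1/(8D)}\big).\tag{7}
$$

Put $D=\delta(\delta+1)$. Choose rationals $t,\lambda\in(0,1]$ that make the right side of (7) at most $\beta/4$. Choose an integer $Q\ge D/\lambda$. Below, $C$ denotes varying constants computable from $\delta,|\mathcal P|,\epsilon_1,\beta$ and $Q$. They do not depend on $\ell$, $\Phi$ or $\eta\le1$.

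For $i\in[\ell]\times\mathcal P$, let $-w_i$ be the coefficient of $y_i^\delta$ in $\Phi$. Write

$$
\Phi=\sum_iw_i(z_i-y_i^\delta)+\Psi.\tag{8}
$$

Since the total degree is at most $\delta$, the polynomial $\Psi$ has degree less than $\delta$ in each of these $y_i$. Order the ports by non-increasing $|w_i|$, breaking ties arbitrarily, and number them $1,2,\dots$.

*Step 1: The loud weights dominate the tail.* Let $i^*$ be the first loud port. It exists because every sample has loud flags. Let $L(n)$ count the loud ports among the first $n$.

The first $n$ ports belong to at least $n/|\mathcal P|$ samples. Each of these samples is entirely loud when it has mode 1, which occurs independently with probability $\epsilon_1$. The Chernoff bound gives

$$
\Pr\Big(L(n)<\frac{\epsilon_1n}{2|\mathcal P|}\Big)\le\exp\Big(-\frac{\epsilon_1n}{8|\mathcal P|}\Big).
$$

Choose $C_1\ge2|\mathcal P|/\epsilon_1$ so that the sum of these bounds over $n>C_1$ is at most $\beta/2$. With probability at least $1-\beta/2$, we then have $n\le C_1L(n)$ for every $n\ge i^*$. For $i^*\le n\le C_1$ this holds because $L(n)\ge1$. On this event, summation by parts, with zero weights beyond the last port, gives

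$$
\sum_{i\ge i^*}w_i^2\le\sum_{n\ge i^*}n(w_n^2-w_{n+1}^2)
\le C_1\sum_nL(n)(w_n^2-w_{n+1}^2)=C_1\sum_{i\text{ loud}}w_i^2.\tag{9}
$$

Fix states satisfying (9), and fix the secrets of the exposed samples. Let $\mathcal U$ be the set of unexposed samples in mode 0. Now $G=\Phi(X^{m\times\ell})$ is a function of the secrets $\zeta_u$, $u\in\mathcal U$, and of the signs that make up the variables $Y$ and $U$. Its multilinear representation has degree at most $D$. By symmetry and (6), each sign within a variable $Y$ or $U$ has influence at most $(D/Q)\operatorname{Var}G\le\lambda\operatorname{Var}G$.

*Step 2: The loud weights contribute to the variance.* Each variable $Y$ or $U$ takes $Q+1>D$ values. A polynomial of degree at most $D$ in these variables therefore has zero variance only if it is constant.

Take a loud port $i$ and fix everything except $(Y_i,U_i)$. Then $G=g(Y_i,Z_i)$, where $g$ has degree at most $\delta$ and its coefficient of $y^\delta$ is $-w_i$. The substitution $z=y^\delta\pm(Q+1+u)$ is invertible. Hence $\operatorname{Var}_{Y_i,U_i}G$ is a positive definite quadratic form in the nonconstant coefficients of $g$. The form has rational entries, so we can compute $C$ with $w_i^2\le C\operatorname{Var}_{Y_i,U_i}G$. Averaging, summing over $i$, and using (6) gives

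$$
\sum_{i\text{ loud}}w_i^2\le C\operatorname{Var}G.\tag{10}
$$

*Step 3: The unexposed secrets have small total influence.* On the source, the first term of (8) equals $\sum_iw_ia_i$. Let $F_u$ be the set of faint ports of $u\in\mathcal U$. All of them follow $i^*$. By (9) and (10),

$$
\sum_{u\in\mathcal U}\operatorname{Inf}_{\zeta_u}\Big(\sum_iw_ia_i\Big)
=\eta^2\sum_{u\in\mathcal U}\Big(\sum_{i\in F_u}w_i\Big)^2
\le\eta^2|\mathcal P|\sum_{i\ge i^*}w_i^2\le C\eta^2\operatorname{Var}G.\tag{11}
$$

For the second term, fix $u\in\mathcal U$ and put $I=F_u\cup\{(u,0)\}$. Let $\delta_i=\delta$ on $F_u$, and $\delta_{(u,0)}=\delta+1$. Fix all underlying variables except $Y_I$, including $\zeta_u$. Write

$$
\Psi=g\big(Y_I,(Z_i-\eta\zeta_u)_{i\in I}\big)=g\big(Y_I,(Y_i^{\delta_i})_{i\in I}\big),
$$

where $g$ is obtained by restricting $\Psi$ and translating its $z$-variables. It has total degree at most $\delta$, and degree less than $\delta_i$ in each $y_i$. The substitution $z_i=y_i^{\delta_i}$ therefore sends distinct monomials of $g$ to distinct monomials, each of degree at most $D$.

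Let $\|g\|$ be the Euclidean norm of the nonconstant coefficients of $g$. As in Step 2,

$$
\|g\|^2\le C\operatorname{Var}_{Y_I}\Psi=C\operatorname{Var}_{Y_I}G.
$$

The equality holds because $\sum_iw_ia_i$ does not depend on $Y_I$.

Flipping $\zeta_u$ changes each $Z_i$, $i\in I$, by $2\eta$ and changes no other coordinate of the measurement. The arguments of $g$ lie in a fixed bounded set, so $\Psi$ changes by at most $C\eta\|g\|$. Thus $\operatorname{Inf}_{\zeta_u}\Psi\le C\eta^2\operatorname{Inf}_{Y_I}G$. Sum over $u$, apply (6), and combine with (11). For a computable constant $C_2$,

$$
\sum_{u\in\mathcal U}\operatorname{Inf}_{\zeta_u}G\le C_2\eta^2\operatorname{Var}G.\tag{12}
$$

*Step 4: Prediction.* Choose a rational $\eta\in(0,1]$ with $C_2\eta^2\le\min\{\lambda,\beta t^2/4\}$. Let $\overline G$ be the average of $G$ over the secrets $\zeta_u$, $u\in\mathcal U$. It is a function of the information allowed in the lemma. Predict $\operatorname{sgn}(\overline G-\tau)$.

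If $\operatorname{Var}G=0$, the prediction is exact. Otherwise put $s^2=\operatorname{Var}G$. Every influence is at most $\lambda s^2$, so (7) applies. The difference $G-\overline G$ consists of the monomials that contain an unexposed secret. By (12), $\mathbb E(G-\overline G)^2\le C_2\eta^2s^2$.

A prediction error implies $|G-\tau|\le|G-\overline G|$. Its conditional probability is therefore at most

$$
\Pr(|G-\tau|\le ts)+\Pr(|G-\overline G|>ts)\le\frac\beta4+\frac{C_2\eta^2}{t^2}\le\frac\beta2 .
$$

The states violate (9) with probability at most $\beta/2$. The total error probability is at most $\beta$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For (a), apply Theorem 1 with $\theta<1/L^2$. A multiplicative approximation is less than $1/L$ if $\mathsf M$ halts and at least $1/L$ otherwise. We may take $L$ to be an integer, so this comparison would decide the halting problem. For the additive statement, take $\theta=1/4$.

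For (b), there are finitely many maps from the support of $X^{m\times\ell}$ to ADC output sequences. Whether a given map is realizable is a first-order statement about finitely many real parameters, and is decidable by Tarski's theorem. Each map has a rational distortion under conditional-mean decoding. This computes $d^*_\ell$. With $\theta=1/4$, a blocklength as in the statement would give $d^*_\ell\le3/4$ exactly when $\mathsf M$ halts.

For (c), let $\mathsf M$ search for a contradiction in ZFC. If ZFC is consistent, then $d^*_\infty\ge1$. A proof of $d^*_\infty>\theta$ would, by Theorem 1, prove that $\mathsf M$ never halts. This contradicts Gödel's second incompleteness theorem. ∎

*Proof of Corollary 2.* For the converse, reveal the noise to the decoder and condition on its value. Translating the arguments of a polynomial preserves its degree. The conditional design is therefore admissible for the noiseless setup, and its distortion is at least one.

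For achievability, keep the scheme of Appendix B. The decoder outputs zero whenever a flag word that it needs is invalid. Each polynomial (4) has at most $J$ summands $Z_i-Y_i^\delta$, with weights at most one, and $|Y_i|\le Q$. For any rational $\beta'>0$, we can therefore compute $\sigma_0$ such that the noise changes each such polynomial by less than $\eta\Lambda^{-J}/2$, except with probability $\beta'$. This choice does not depend on $\ell$ or on the wiring.

The estimate at $u$ depends only on the flags of $u$ and its neighbors, and on the chains containing a port of $u$. Averaged over $u$, these involve at most $C'=3r(1+n_qJ^2)+n_qJ$ ADC outputs. If all their perturbations are below the stated margin, the estimate is unchanged, because the decoder uses only signs whose noiseless inputs are nonzero. The squared error is always at most $4A^2$. The additional distortion is thus at most $4A^2C'\beta'$, which is at most $\theta/2$ for a suitable $\beta'$. ∎
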